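\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Stabilization and optimal control of single-input systems by linearly coded packets under quasi-colored multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the joint design of a linear time-invariant (LTI) controller and a stable LTI receiver that are connected through a quasi-colored multiplicative noise. The controller sends packets of $m$ real numbers, all of which suffer the same random impulse response. The plant has one input and no poles or zeros on the unit circle, and the noise spectrum is nonsingular. A necessary and sufficient condition for mean-square stabilizability is obtained for every $m$. When $m$ is at least the number $n$ of unstable poles, it is the positivity of one explicit $n\times n$ matrix, and the product of the unstable poles no longer determines the limit. For memoryless noise, and for time-stamped random delays with loss, the supremum of the topological entropy that linear schemes can stabilize, even time-varying ones, is $\frac12\log(1+m\gamma)$, where $\gamma$ is the signal-to-noise ratio. For regular plants with a scalar measurement, the infimal mean-square $\mathcal H_2$ cost over all packet lengths is the value of a convex program, and packets of length $m$ come within $O(m^{-1/2})$ of it. Neither minimum phase nor left invertibility is assumed.
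\end{abstract}

\section{Introduction}

Multiplicative noise is a standard description of unreliable links in networked control systems (NCSs). Two questions are asked about such a link: which plants can be stabilized across it in the mean-square sense, and at what quadratic cost. For a white noise with mean $\mu$ and variance $\sigma^2$, the classical answer to the first question is due to Elia \cite{Elia}. A single-input plant is stabilizable by state feedback if and only if
\begin{equation}\label{eq:classical}
\cM^2<1+\gamma,\qquad \gamma=\mu^2/\sigma^2,
\end{equation}
where the Mahler measure $\cM$ is the product of the moduli of the unstable poles, and $\log\cM$ is the topological entropy. Receiver design for packet drops is studied in \cite{EE}, multivariable plants in \cite{Qi}, and coding across independent subchannels in \cite{CWQ}.

Li, Lu and Su \cite{LLS} considered a \emph{quasi-colored} noise, that is, a random finite impulse response, which covers random delays and multipath fading. They reduced optimal output feedback to a modified Riccati equation when the plant is minimum phase and left invertible, and pointed out that the general problem is nonconvex. In \cite{LLS2} they gave stabilizability conditions for multivariable plants, allowing certain nonminimum phase zeros. In both works each transmission carries one number, and the receiver combines what arrives using weights fixed in advance.

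The limits found in this way belong to one particular use of the link. A packet can hold several numbers, which are then delayed, faded or lost together, and the receiver can filter what it gets. Long packets are familiar in combination with receivers that reset a buffer or an estimator upon each arrival \cite{GHM,QON}. Such switching receivers can tolerate more loss than LTI ones, but they fall outside the model of an LTI loop closed around a multiplicative noise. Within that model it is not evident that long packets help, since their entries see no diversity. The closest result on joint LTI design is that of Johannesson, Rantzer and Bernhardsson \cite{JRB}. They showed that designing an encoder and a decoder together is a convex problem for a \emph{scalar} channel with additive colored noise and a power constraint. A multiplicative noise acting on packets behaves differently: it is coupled to the whole covariance matrix of the packet, and stability becomes a spectral radius condition on a map of matrices.

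In this work the controller, the receiver and the packet length are all free. The plant has one input and no poles or zeros on the unit circle, and the noise spectrum is nonsingular. Three results are proved.
\begin{enumerate}[i)]
\item Theorem \ref{thm:stab} characterizes LTI stabilizability for every packet length $m$. Lengths beyond the number $n$ of unstable poles bring no further gain, and for $m\ge n$ the test is in closed form. For example, consider a minimum phase plant of relative degree one with simple unstable poles $\lambda_i$, and an erasure channel with loss probability $e$. The condition $e\cM^2<1$ is then replaced by
\begin{equation}\label{eq:erasure}
\left[\frac{1-e\lambda_i\bar\lambda_j}{(\lambda_i\bar\lambda_j-1)^2}\right]_{i,j=1}^n>0,
\end{equation}
which is strictly weaker whenever $n\ge2$.
\item Theorem \ref{thm:cap} shows that every linear scheme, time-varying or not, requires $\cM^2\le1+\min(m,n)\gamma$, with $\gamma$ defined in Section \ref{sec:form}. For memoryless noise and for time-stamped random delays with loss, the mean-square capacity of linear schemes is exactly $\frac12\log(1+m\gamma)$.
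\item Theorem \ref{thm:opt} treats regular plants with one measurement, allowing nonminimum phase zeros and any number of disturbances and sensor noises. The infimal $\mathcal H_2$ cost over all packet lengths is the value of a convex program. Its finite-dimensional restrictions give explicit designs whose excess cost is $O(m^{-1/2})$.
\end{enumerate}
Results i) and iii) rest on one observation. A scalar spectral factor can be moved between the controller and the receiver, and this turns the spectral radius condition into an $\mathcal H_\infty$ bound on the receiver.

Section \ref{sec:form} formulates the problem. Sections \ref{sec:stab} and \ref{sec:opt} treat stabilizability and optimal control. Section \ref{sec:ncs} specializes the results to NCSs, Section \ref{sec:num} gives examples, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

Transfer functions are real rational functions of the unit delay $\zeta$. They are \emph{stable} if they have no pole in $|\zeta|\le1$, and \emph{outer} if they are stable with a stable inverse. The Frobenius norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $^*$ is the conjugate transpose. We write $\int f$ for the mean of $f$ over $|\zeta|=1$, and put $\|f\|_2^2=\int|f|^2$ and $\|f\|_\infty=\max_{|\zeta|=1}|f|$. For $f=\sum_tf_t\zeta^t$ scalar and $\rho(Z)<1$, we put $f(Z)=\sum_tf_tZ^t$.

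\section{Problem formulation}\label{sec:form}

The plant is
\begin{align}
x(k+1)&=Ax(k)+B_1w(k)+B_2u_d(k),\nonumber\\
z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u_d(k),\label{eq:plant}\\
y(k)&=C_2x(k)+D_{21}w(k),\nonumber
\end{align}
so that $z=P_{11}w+P_{12}u_d$ and $y=P_{21}w+P_{22}u_d$. The input $u_d$ is scalar. The vector $w$ is independent and identically distributed (i.i.d.) with zero mean and identity covariance.

A causal LTI controller $K$ forms the packet $u=Ky$, with entries $u_0,\dots,u_{m-1}$. Every entry passes through the same random impulse response, which has $q$ output branches:
\begin{equation}\label{eq:channel}
r_s(k)=\sum_{i=0}^{\bar\tau}\omega_i(k-i)\,u_s(k-i),\qquad \omega_i(l)\in\mathbb R^q.
\end{equation}
The receiver applies $u_d=\sum_sR_sr_s$, where the $R_s$ are the rows of a stable $m\times q$ transfer matrix $R$. No acknowledgments are sent.

\begin{assum}\label{as:noise}
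The stacked vectors $\omega(l)=(\omega_0(l),\dots,\omega_{\bar\tau}(l))$ are i.i.d.\ and independent of $w$, with mean $\mu=(\mu_i)$ and covariance $\beta=(\beta_{ij})$. The spectrum $S(\zeta)=\sum_{i,j}\beta_{ij}\zeta^{i-j}$ is positive definite on the unit circle.
\end{assum}

Let $H=\sum_i\mu_i\zeta^i$ be the mean system, factor $S=\Phi\Phi^*$ with $\Phi$ outer, and put
\[
g=\Phi^{-1}H .
\]
Let $\gamma\in[0,\infty]$ be the least number with $\mu\mu^T\le\gamma\beta$. Two special cases are of interest.
\begin{enumerate}[i)]
\item For $q=1$, \eqref{eq:channel} is the quasi-colored noise of \cite{LLS}, whose design problem has $m=1$ and $R=1$. We require independence of the $\omega(l)$, as holds in the applications in \cite{LLS}, and not only zero correlation.
\item The channel is \emph{resolved} if $q=\bar\tau+1$, tap $i$ is a scalar gain that feeds branch $i$ alone, and the vector of these gains has mean $\hat\mu$ and covariance $\hat\beta>0$. Scalar white noise and time-stamped delays with loss are of this type. Write $\hat\beta=\hat C\hat C^T$ with $\hat C$ lower triangular, and let $D=\diag(1,\zeta,\dots,\zeta^{\bar\tau})$. Then $H=D\hat\mu$, and $\Phi=D\hat CD^{-1}$ is a polynomial matrix with constant nonzero determinant. Hence
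\begin{equation}\label{eq:resolved}
g_j=c_j\zeta^j\quad(0\le j\le\bar\tau),\qquad c=\hat C^{-1}\hat\mu,\qquad \gamma=\sum_jc_j^2 .
\end{equation}
\end{enumerate}

\subsection{Mean-square stability}

The closed-loop state consists of $x$, the states of minimal realizations of $K$ and $R$, and the terms of \eqref{eq:channel} that are still in transit.

\begin{defn}
The pair $(K,R)$ is mean-square stabilizing if, for $w=0$, the second moment of the closed-loop state tends to zero from every initial state. The plant is stabilizable with length $m$ if such a pair exists with packets of $m$ entries.
\end{defn}

Put $V=R\Phi$ and $F=(RH)^T=(Vg)^T$. Following \cite{LLS}, split off the mean of the channel by writing $u_d=Fu+d$. The \emph{nominal loop} is the LTI loop in which $d$ is regarded as an external input. Its transfer functions from $(w,d)$ to $(z,u)$ are denoted by $G_{zw},G_{zd},G_{uw},G_{ud}$. The next lemma is the packet form of the usual mean-square small gain theorem.

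\begin{lem}\label{lem:ms}
Under Assumption \ref{as:noise}, $(K,R)$ is mean-square stabilizing if and only if the nominal loop is internally stable and $\rho(\cL)<1$, where $\cL$ acts on real symmetric $m\times m$ matrices by
\[
\cL(\Sigma)=\int G_{ud}G_{ud}^*\,\tr(V^*\Sigma V).
\]
In that case the limiting covariance $\Sigma$ of $u$ is the unique solution of $\Sigma=\cL(\Sigma)+\int G_{uw}G_{uw}^*$. In the limit, $d$ is uncorrelated with $w$ and has spectrum $S_d=\tr(V^*\Sigma V)$, and
\[
J(K,R):=\lim_{k\to\infty}\E|z(k)|^2=\|G_{zw}\|_2^2+\int|G_{zd}|^2S_d .
\]
\end{lem}
\begin{proof}See Appendix \ref{app:ms}.\end{proof}

\begin{assum}\label{as:plant}
$(A,B_2)$ is stabilizable, $(A,C_2)$ is detectable, $A$ has no eigenvalue on the unit circle, and the column $P_{22}$ does not vanish there.
\end{assum}

Separate the stable and unstable modes by a real block diagonalization of $A$. Let $(A_u,b)$ be the unstable block of $(A,B_2)$, with state $x_u\in\mathbb R^n$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Put
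\[
Z=A_u^{-1},\qquad a(\zeta)=\det(I-\zeta A_u),\qquad \cM=|\det A_u| .
\]
If $n=0$, all conditions involving $Z$ are void. Since $(Z,b)$ is controllable, a stable scalar $f$ satisfies $f(Z)b=0$ if and only if $f/a$ is stable.

Each $aP_{ij}$ is stable. The unstable modes are controllable and observable, so $aP_{22}$ does not vanish at any zero of $a$. Write $aP_{22}=\Theta P_0$, where the real Blaschke product $\Theta$ collects the zeros in $|\zeta|<1$ that are common to all entries. Thus $\Theta$ carries the delay and the nonminimum phase zeros, $\Theta(0)=0$, and $\Theta$ has no zero in common with $a$. The stable column $P_0$ does not vanish in $|\zeta|\le1$, so it has a stable left inverse $L_0$. With $L=aL_0$ we have $LP_{22}=\Theta$.

\begin{lem}\label{lem:par}
Let Assumptions \ref{as:noise} and \ref{as:plant} hold. If the nominal loop is internally stable, then $G_{ud}=\Theta N$ for a stable $m\times1$ column $N$, and
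\begin{equation}\label{eq:interp}
T(Z)b=-b,\qquad\text{where } T=\Theta N^TVg .
\end{equation}
Conversely, if stable $N$ and $V$ satisfy \eqref{eq:interp}, then
\begin{equation}\label{eq:KR}
K=\frac{NL}{1+T},\qquad R=V\Phi^{-1}
\end{equation}
give an internally stable nominal loop with $G_{ud}=\Theta N$.
\end{lem}
\begin{proof}See Appendix \ref{app:par}.\end{proof}

\subsection{$\mathcal H_2$ optimal control problem}

Let $J_m$ be the infimum of $J(K,R)$ over mean-square stabilizing pairs of length $m$. It is nonincreasing in $m$, because packets can be padded with zeros. The problem is to find
\[
J_{opt}=\inf_mJ_m
\]
and designs that approach it. For this problem only, we restrict the plant as in \cite{JRB}, and call such plants regular with a scalar measurement.

\begin{assum}\label{as:reg}
The measurement $y$ is scalar, and neither $P_{12}$ nor $P_{21}$ vanishes at a point of the unit circle.
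\end{assum}

With one measurement the map from $(w,u_d)$ to $y$ is never left invertible. These plants therefore lie outside the class solved in \cite{LLS}.

\section{Mean-square stabilizability}\label{sec:stab}

\subsection{Time-invariant designs}

Let $G_j=\Theta(Z)g_j(Z)$, where the $g_j$ are the entries of $g$, and define
\[
\cS(X)=\sum_{t\ge0}Z^tX(Z^T)^t,\qquad \cG(X)=\sum_jG_jXG_j^T,\qquad W=\cS(bb^T)>0 .
\]
We use the tangential Nevanlinna--Pick theorem \cite{BGR} in the following form. Its standard realization proof (see \cite{AM}) is included because it constructs the receiver.

\begin{lem}\label{lem:np}
Let $X=[x_1\ \cdots\ x_r]$ be real with $n$ rows. There is a stable column $f$, with entries $f^1,\dots,f^r$, such that $\|f\|_\infty<1$ and $\sum_if^i(Z)x_i=b$, if and only if $\cS(XX^T)>W$. In that case $f$ can be chosen of order at most $n$.
\end{lem}
\begin{proof}See Appendix \ref{app:np}.\end{proof}

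\begin{thm}\label{thm:stab}
Let Assumptions \ref{as:noise} and \ref{as:plant} hold, with $n\ge1$.
\begin{enumerate}[i)]
\item The plant is stabilizable with length $m$ if and only if there is a real symmetric $Y$ with
\[
0\le Y\le W,\qquad \rank Y\le m,\qquad \cS(\cG(Y))>W .
\]
\item The plant is stabilizable with some length if and only if it is stabilizable with length $n$, and this holds if and only if
\begin{equation}\label{eq:main}
\cS(\cG(W))>W .
\end{equation}
A stabilizing pair is then given by \eqref{eq:KR}, with $N=W^{-1/2}(I-\zeta Z)^{-1}b$ and a $V$ obtained from Lemma \ref{lem:np}.
\item If the unstable poles are simple and $\zeta_i=1/\lambda_i$, then \eqref{eq:main} reads
\begin{equation}\label{eq:pick}
\left[\frac{\kappa_{ij}}{(1-\zeta_i\bar\zeta_j)^2}-\frac1{1-\zeta_i\bar\zeta_j}\right]>0,\qquad
\kappa_{ij}=\Theta(\zeta_i)\overline{\Theta(\zeta_j)}\,g(\zeta_j)^*g(\zeta_i).
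\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We first show that the plant is stabilizable with length $m$ if and only if some stable $N,V$ satisfy \eqref{eq:interp} and
\begin{equation}\label{eq:split}
\int NN^*\le I,\qquad \|V\|_\infty<1 .
\end{equation}
If they do, the pair \eqref{eq:KR} has $\cL(I)=\int NN^*|V|^2\le\|V\|_\infty^2I$. As $\cL$ preserves the positive semidefinite cone, $\rho(\cL)<1$, and Lemmas \ref{lem:ms} and \ref{lem:par} give stability.

Conversely, take the $N,V$ of a stabilizing pair. The matrix $\Sigma=\sum_{k\ge0}\cL^k(I)>0$ satisfies $\cL(\Sigma)<\Sigma$. Replacing $(N,V)$ by $(\Sigma^{-1/2}N,\Sigma^{1/2}V)$ leaves $T$ unchanged and gives $\int NN^*|V|^2<I$. Choose $\epsilon>0$ with $\int NN^*(|V|^2+\epsilon)\le I$, and a scalar outer $\varphi$ with $|\varphi|^2=|V|^2+\epsilon$ on the circle. Then $(\varphi N,V/\varphi)$ has the same $T$ and satisfies \eqref{eq:split}.

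Next put $v_s=N_s(Z)b$, where the $N_s$ are the entries of $N$, and $Y=\sum_sv_sv_s^T$. Condition \eqref{eq:interp} becomes
\[
\sum_{s,j}V_{sj}(Z)\,G_jv_s=-b .
\]
Apply Lemma \ref{lem:np} to the vectors $G_jv_s$, with the $-V_{sj}$ as the entries of $f$. For a given $N$, a suitable $V$ exists if and only if $\cS(\cG(Y))>W$.

It remains to find which $Y$ occur. Let $\Gamma=[b\ \ Zb\ \ Z^2b\ \cdots]$, and let $\mathbf N$ be the matrix whose $s$th column lists the Taylor coefficients of $N_s$. Then $Y=\Gamma\mathbf N\mathbf N^T\Gamma^T$ and $\mathbf N^T\mathbf N=\int NN^*\le I$. Hence $Y\le\Gamma\Gamma^T=W$ and $\rank Y\le m$. Conversely, given $Y=\sum_{s<m}v_sv_s^T\le W$, put
\[
N_s=v_s^TW^{-1}(I-\zeta Z)^{-1}b .
\]
Then $N_s(Z)b=WW^{-1}v_s=v_s$ and $\int NN^*=[v_s^TW^{-1}v_t]_{s,t}\le I$. This proves i).

The map $\cS\circ\cG$ is monotone, and $Y=W$ is admissible when $m\ge n$. Taking the $v_s$ to be the columns of $W^{1/2}$ proves ii). For iii), use complex coordinates in which $Z=\diag(\zeta_i)$ and $b$ is the vector of ones. There $\cS$ divides entry $(i,j)$ by $1-\zeta_i\bar\zeta_j$, and $\cG$ multiplies it by $\kappa_{ij}$.
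\end{proof}

\begin{rem}\label{rem:scalar}
For $m=1$ the map $\cL$ is the number $\|NV\|_2^2$. Then \eqref{eq:interp} is a least-norm problem for $NV$ with Gramian $\cG(W)$, and the test becomes $\cG(W)-bb^T>0$. For $q=1$ this is the known scalar limit; compare \cite{LLS,LLS2}. Condition \eqref{eq:main} asks only that $\cS(\cG(W)-bb^T)>0$. The extra $\cS$ produces the squared denominator in \eqref{eq:pick}, which is the Bergman kernel. Zeros of Bergman functions need not obey the Blaschke condition \cite{Hor}. This suggests that $\cM$ is no longer bounded by the channel alone, as the next theorem confirms for resolved channels.
\end{rem}

\subsection{The capacity of linear schemes}

By a \emph{linear scheme} we mean one in which $u(k)$ is a linear function of $y(0),\dots,y(k)$ and $u_d(k)$ is a linear function of the channel outputs up to time $k$. The coefficients are deterministic but may vary arbitrarily with time, and the channel starts empty. The scheme is stabilizing if $\sup_k\E|x(k)|^2<\infty$ for $w=0$ and every $x(0)$. Every mean-square stabilizing pair $(K,R)$ gives such a scheme.

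\begin{thm}\label{thm:cap}
Let Assumptions \ref{as:noise} and \ref{as:plant} hold, with $n\ge1$ and $\gamma<\infty$.
\begin{enumerate}[i)]
\item If a linear scheme with packets of length $m$ is stabilizing, then
\[
\cM^2\le1+\min(m,n)\,\gamma .
\]
\item Let the channel be resolved and $n\ge m+\bar\tau$. If $1<\cM^2<1+m\gamma$, then the plant $P_{22}=\zeta/(1-\cM\zeta^n)$ is stabilizable with length $m$ by an LTI pair.
\end{enumerate}
For a resolved channel, the supremum of $\log\cM$ over the plants that linear schemes of length $m$ can stabilize is therefore $\frac12\log(1+m\gamma)$.
\end{thm}

\begin{proof}
i) We reduce each packet to $m'=\min(m,n)$ coordinates and then use a determinant argument of the kind used for Gaussian feedback channels \cite{CP}.

By linearity we may let $x_u(0)=\theta$ be random and independent of the channel, with zero mean and covariance $I$, and let the stable part of $x(0)$ be zero. Fix a horizon $\bar k$. Add to $u_d$ an independent zero-mean i.i.d.\ sequence of variance $\epsilon>0$, and stack the first $\bar k$ plant inputs into $\mathbf u$. With $\Gamma=[Zb\ \cdots\ Z^{\bar k}b]$,
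\begin{equation}\label{eq:err}
Z^{\bar k}x_u(\bar k)=\theta+\Gamma\mathbf u .
\end{equation}
Packet $l$ contributes $\mathbf F_l\,\omega(l)$ to $\mathbf u$, where the matrix $\mathbf F_l$ is linear in $u(l)$ and its rows before time $l$ vanish. Put $f_l=\mathbf F_l\mu$ and $\mathbf d=\mathbf u-\sum_lf_l$. Since $\omega(l)$ is independent of $u(l)$ and of the past, the terms $\mathbf F_l(\omega(l)-\mu)$, the added sequence and $\theta$ are mutually uncorrelated. Thus $\mathbf d$ is uncorrelated with $\theta$, and $K_d=\Cov\mathbf d=\epsilon I+\sum_l\E\{\mathbf F_l\beta\mathbf F_l^T\}$. From $\mu\mu^T\le\gamma\beta$,
\begin{equation}\label{eq:covs}
\sum_l\Cov f_l\le\gamma K_d .
\end{equation}
By induction on $l$, $u(l)$ is a linear function of $\theta$ and $\mathbf d(0),\dots,\mathbf d(l-1)$ with deterministic coefficients. So is $f_l$.

Project each entry of $f_l$, in mean square, onto the span of the entries of $\Gamma f_l$, and call the result $f_l'$. This span has dimension at most $m'$. We have $\Gamma f_l'=\Gamma f_l$ and $\Cov f_l'\le\Cov f_l$, and the entries of $f_l'$ before time $l$ vanish. Hence
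\[
\mathbf u':=\mathbf d+\sum_lf_l'=(I+\mathbf T)\mathbf d+\mathbf G\theta,\qquad \Gamma\mathbf u'=\Gamma\mathbf u,
\]
with deterministic $\mathbf G$ and strictly lower triangular $\mathbf T$.

Let $K_d=\mathbf L\mathbf L^T$ with $\mathbf L$ lower triangular. Write $\mathbf L^{-1}f_l'=U_l\xi_l$, where $U_l$ is deterministic and $\xi_l$ consists of at most $m'$ orthonormal random variables. By \eqref{eq:covs}, $\sum_lU_lU_l^T\le\gamma I$, so
\[
\E\Big|\sum_lU_l\xi_l\Big|^2\le\gamma\sum_l\E|\xi_l|^2\le\gamma m'\bar k .
\]
The expected inner product of this sum with $\mathbf L^{-1}\mathbf d$ is $\tr(\mathbf L^{-1}\mathbf T\mathbf L)=0$. Hence $\tr\Cov(\mathbf L^{-1}\mathbf u')\le\bar k(1+m'\gamma)$, and the inequality of arithmetic and geometric means gives
\[
\det\Cov\mathbf u'\le(1+m'\gamma)^{\bar k}\det K_d .
\]
The joint covariance of $(\theta,\mathbf u')$ has determinant $\det K_d$. By the Schur complement formula, the error covariance of the best linear estimate of $\theta$ from $\mathbf u'$ has determinant at least $(1+m'\gamma)^{-\bar k}$. The estimate $-\Gamma\mathbf u'$ has error \eqref{eq:err}, so
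\[
\det\Cov x_u(\bar k)\ge\big(\cM^2/(1+m'\gamma)\big)^{\bar k}.
\]
Let $\epsilon\to0$ and then $\bar k\to\infty$.

ii) Here $\Theta=\zeta$. With $c_j$ from \eqref{eq:resolved}, define for $0\le s<m$ and $0\le j\le\bar\tau$
\[
N_s=\frac{\sqrt{\cM^2-1}\;\zeta^s}{\cM-\zeta^n},\qquad
V_{sj}=-\frac{\sqrt{\cM^2-1}}{m\gamma}\,c_j\,\zeta^{\,n-1-s-j}.
\]
The exponents are nonnegative. The $N_s$ have unit norm and occupy different residue classes of powers modulo $n$, so they are orthonormal. Also $|V|^2=(\cM^2-1)/(m\gamma)<1$ on the circle. Finally, $T=-(\cM^2-1)\zeta^n/(\cM-\zeta^n)$ equals $-1$ at the $n$ simple roots of $\cM\zeta^n=1$. Thus \eqref{eq:interp} and \eqref{eq:split} hold.
\end{proof}

\section{Mean-square $\mathcal H_2$ optimal control}\label{sec:opt}

Let Assumptions \ref{as:noise}--\ref{as:reg} hold. Put $\nu=LP_{21}$ and $\Upsilon=|P_{12}|^2|\nu|^2$. The row $\nu$ is stable. On the circle $L=\Theta/P_{22}$ is nonzero, so $|\nu|>0$ and $\Upsilon>0$ there.

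The design variable is an absolutely summable array $h=(h_{s,t})_{s,t\ge0}$ of rows in $\mathbb R^{1\times q}$. Define
\[
h_s(\zeta)=\sum_th_{s,t}\zeta^t,\qquad Q_h=\sum_s\zeta^sh_sg,\qquad T_h=\Theta Q_h,\qquad \eta_h=\sum_s|h_s|^2 .
\]
Let $\cC$ be the set of arrays with $\|\eta_h\|_\infty<1$ and $T_h(Z)b=-b$. Let $\cC_m$ be its finite-dimensional subset on which $h_{s,t}=0$ for $s+t\ge m$. On $\cC$ define
\begin{equation}\label{eq:J}
\cJ(h)=\|P_{11}+P_{12}Q_h\nu\|_2^2+\int\Upsilon\,|1+T_h|^2\frac{\eta_h}{1-\eta_h}.
\end{equation}
The sets $\cC$ and $\cC_m$ are convex, because $T_h$ is linear in $h$ and $\eta_h$ is convex in $h$ at each frequency. Expand the first term of \eqref{eq:J} and use $|Q_h|^2=|1+T_h|^2-1-2\operatorname{Re}T_h$. This gives
\begin{align}
\cJ(h)&=\ell(h)+\int\Upsilon\,\frac{|1+T_h|^2}{1-\eta_h},\label{eq:J2}\\
\ell(h)&=\int\Big(|P_{11}|^2-\Upsilon+2\operatorname{Re}\big[Q_h(\nu P_{11}^*P_{12}-\Upsilon\Theta)\big]\Big).\nonumber
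\end{align}
The functional $\ell$ is affine. The function $|x|^2/t$ is jointly convex and nonincreasing in $t>0$, and $1-\eta_h$ is concave in $h$. Hence $\cJ$ is convex.

\begin{lem}\label{lem:approx}
If $\cC$ is nonempty, there is a constant $C$, depending only on the plant and the noise, such that $\inf_{\cC_m}\cJ\le\inf_{\cC}\cJ+Cm^{-1/2}$ for all sufficiently large $m$.
\end{lem}
\begin{proof}See Appendix \ref{app:approx}.\end{proof}

\begin{thm}\label{thm:opt}
Let Assumptions \ref{as:noise}--\ref{as:reg} and condition \eqref{eq:main} hold.
\begin{enumerate}[i)]
\item $J_{opt}$ is the value of the convex program $\inf_{h\in\cC}\cJ(h)$.
\item Let $h\in\cC_m$, and let $\psi$ be outer with $|\psi|^2=|\nu|^2/(1-\eta_h)$. Then the pair with entries and rows
\begin{equation}\label{eq:design}
K_s=\frac{\zeta^sL}{\psi\,(1+T_h)},\qquad R_s=\psi\,h_s\Phi^{-1},\qquad 0\le s<m,
\end{equation}
is mean-square stabilizing and has cost exactly $\cJ(h)$.
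\item For all sufficiently large $m$,
\[
J_{opt}\le J_m\le\inf_{\cC_m}\cJ\le J_{opt}+Cm^{-1/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
In a nominal loop, $u=(I-KP_{22}F)^{-1}K(P_{22}d+P_{21}w)$. Since $y$ is scalar and $G_{ud}=\Theta N$, the factor in front equals $NL$. With $Q=N^TVg$ we obtain
\[
u=N(\Theta d+\nu w),\qquad z=(P_{11}+P_{12}Q\nu)w+P_{12}(1+T)d .
\]
For a stabilizing pair, Lemma \ref{lem:ms} therefore gives $S_d=\tr(V^*\Sigma V)$ and
\begin{align}
\Sigma&=\int NN^*(S_d+|\nu|^2),\label{eq:Sigma}\\
J(K,R)&=\|P_{11}+P_{12}Q\nu\|_2^2+\int|P_{12}|^2|1+T|^2S_d .\label{eq:cost}
\end{align}

Take a stabilizing pair of any length; one exists by Theorem \ref{thm:stab}, or trivially if $n=0$. Let $\psi$ be outer with $|\psi|^2=S_d+|\nu|^2$, and expand $\psi N=\sum_{s\ge0}\phi_s\zeta^s$. By \eqref{eq:Sigma}, $\Sigma=\sum_s\phi_s\phi_s^T$. Define
\[
h_s=\phi_s^TV/\psi,\qquad s\ge0 .
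\]
This array is absolutely summable, and
\[
Q_h=N^TVg=Q,\qquad \eta_h=\frac{\tr(V^*\Sigma V)}{|\psi|^2}=\frac{S_d}{S_d+|\nu|^2}<1 .
\]
So $h\in\cC$ and $S_d=|\nu|^2\eta_h/(1-\eta_h)$. Then \eqref{eq:cost} gives $J(K,R)=\cJ(h)$. Hence $\cC$ is nonempty and $J_{opt}\ge\inf_\cC\cJ$.

Now let $h\in\cC_m$, take $\psi$ as in ii), and put $\pi=(1,\zeta,\dots,\zeta^{m-1})^T$. The pair \eqref{eq:design} is \eqref{eq:KR} for $N=\pi/\psi$ and the matrix $V$ with rows $\psi h_s$. Here $Q=Q_h$, so \eqref{eq:interp} holds. Moreover
\[
\cL(I)=\int\pi\pi^*\eta_h\le\|\eta_h\|_\infty I<I,
\]
so the pair is stabilizing. Since $\int NN^*|\nu|^2=\int\pi\pi^*(1-\eta_h)$, the solution of \eqref{eq:Sigma} is $\Sigma=I$. Thus $S_d=|\psi|^2\eta_h$, and \eqref{eq:cost} equals $\cJ(h)$. This proves ii), and with it $J_m\le\inf_{\cC_m}\cJ$. Lemma \ref{lem:approx} and the bound $J_{opt}\ge\inf_\cC\cJ$ now give i) and iii).
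\end{proof}

\begin{rem}
The design \eqref{eq:design} has a separation structure. The signal $\Theta d+\nu w=Ly-\Theta Fu$ is the part of the filtered measurement that is not explained by the mean effect of past packets. Its spectrum is $|\psi|^2$. The controller therefore only whitens this signal and sends its last $m$ innovations, and the control law resides in the receiver. Theorem \ref{thm:opt} shows that this structure loses nothing as $m\to\infty$. No convexity is claimed for the exact problem with $m$ fixed.
\end{rem}

\section{Applications to NCSs}\label{sec:ncs}

\subsection{Channel with random transmission delays}

Suppose that each packet is independently delayed by $i$ steps with probability $p_i>0$, $0\le i\le\bar\tau$, or lost with probability $e=1-\sum_ip_i>0$. If the receiver sees only the sum of the arrivals, the results apply with $q=1$. With time stamps the channel is resolved, with $\hat\mu=p$ and $\hat\beta=\diag(p)-pp^T$. The weights of \cite{LLS} then correspond to $m=1$ and a constant row $R$.

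Let $o_t=(p_0+\dots+p_t)/(1-p_0-\dots-p_t)$ and $o_{-1}=0$. The Sherman--Morrison formula, applied to the leading blocks of $\hat\beta$, gives $\sum_{j\le t}c_j^2=o_t$. Hence in \eqref{eq:pick}
\[
\kappa_{ij}=\Theta(\zeta_i)\overline{\Theta(\zeta_j)}\sum_{t=0}^{\bar\tau}(o_t-o_{t-1})(\zeta_i\bar\zeta_j)^t ,
\]
and $\gamma=(1-e)/e$. The limit for a given plant involves the whole delay distribution. The capacity $\frac12\log(1+m(1-e)/e)$ of Theorem \ref{thm:cap} involves only the loss probability.

\subsection{Analog erasure and fading channels}

Let $q=1$ and $\bar\tau=0$, so that $g^2=\gamma=\mu^2/\sigma^2$. An erasure channel has $\gamma=(1-e)/e$.

\begin{cor}\label{cor:white}
Let Assumption \ref{as:plant} hold with $n\ge1$ and $\Theta=\zeta$. The plant is stabilizable with length $m\ge n$ if and only if $\gamma>\gamma_c$, where $\gamma_c$ is the largest eigenvalue of $(Z\cS(W)Z^T)^{-1}W$. For simple unstable poles and an erasure channel, this is \eqref{eq:erasure}. If $n\ge2$, then
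\[
\frac{\cM^2-1}{n}\le\gamma_c<\cM^2-1 .
\]
The lower bound is attained by $P_{22}=\zeta/(1-\cM\zeta^n)$. For this plant, no time-varying linear scheme of any packet length has a lower threshold.
\end{cor}

\begin{proof}
Here $\cG(X)=\gamma ZXZ^T$, so \eqref{eq:main} reads $\gamma Z\cS(W)Z^T>W$. The entries of \eqref{eq:pick} are $\lambda_i\bar\lambda_j(1+\gamma-\lambda_i\bar\lambda_j)/(\lambda_i\bar\lambda_j-1)^2$. A diagonal congruence and $1+\gamma=1/e$ give \eqref{eq:erasure}. The lower bound and the last two assertions follow from Theorem \ref{thm:cap}.

For the upper bound, take determinants in $W=ZWZ^T+bb^T$ to get $b^T(ZWZ^T)^{-1}b=\cM^2-1$. Hence at $\gamma=\cM^2-1$ the matrix $X=\gamma ZWZ^T-bb^T$ is positive semidefinite with a one-dimensional kernel. Suppose that $v^T\cS(X)v=0$ for a real $v\ne0$. Then $v$ and $Z^Tv$ both lie in this kernel, so $Z^Tv=v/\lambda$ for a real unstable pole $\lambda$. Consequently
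\[
0=v^TXv=(b^Tv)^2\Big(\frac{\gamma}{\lambda^2-1}-1\Big).
\]
Controllability gives $b^Tv\neq0$, so $\cM^2=\lambda^2$, which is impossible for $n\ge2$. Thus $\cS(X)>0$, which means $\gamma_c<\cM^2-1$.
\end{proof}

In particular, for any erasure rate $0<e<1$, there are plants of arbitrarily large Mahler measure that are stabilizable by an LTI pair without acknowledgments. By \eqref{eq:classical}, this is impossible in the scalar architecture.

\section{Numerical example}\label{sec:num}

The example plant of \cite{LLS} has unstable poles $1.1$ and $1.2$, and $\Theta=\zeta$. Over an erasure channel, scalar transmission requires $e<\cM^{-2}\approx0.5739$. With two numbers per packet, $\gamma_c$ is the larger root of
\[
\frac{(\gamma-0.21)(\gamma-0.44)}{(0.21\cdot0.44)^2}=\frac{(\gamma-0.32)^2}{0.32^4}.
\]
This gives $\gamma_c\approx0.6148$ and a critical erasure rate of about $0.6193$. Longer packets do not improve on it with LTI designs.

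For a channel with memory and no time stamps, take $q=1$ and two independent taps, each of mean one, whose variances sum to $1/t$. Then $g=\sqrt t\,(1+\zeta)$. Let the unstable poles be $\pm2$, with $\Theta=\zeta$. The scalar test of Remark \ref{rem:scalar} requires $t>85/3\approx28.33$. Condition \eqref{eq:pick} requires only that $t$ exceed the larger root of $102t^2-1765t+1200$, which is about $16.59$.

\section{Conclusion}\label{sec:con}

For single-input plants under Assumptions \ref{as:noise} and \ref{as:plant}, LTI stabilization through a quasi-colored multiplicative noise with vector packets is a Nevanlinna--Pick problem. It has a closed-form solution once a packet has as many entries as the plant has unstable poles. On resolved channels, the capacity of linear schemes grows logarithmically with the packet length. For regular plants with one measurement, optimal output feedback over all packet lengths is convex, including in the presence of nonminimum phase zeros and sensor noise. The optimal cost with several measurements, the multi-input case, and the exact time-varying limit for a general plant are not settled here.

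\appendix

\section{Proof of Lemma \ref{lem:ms}}\label{app:ms}

Put $\xi(k)=(\omega(k)-\mu)\otimes u(k)$. The closed-loop state obeys
\[
\chi(k+1)=A_c\chi(k)+B_c\xi(k)+B_ww(k),\qquad u(k)=C_c\chi(k)+D_ww(k),
\]
where $A_c$ is the state matrix of the nominal loop. The vector $\omega(k)$ is independent of $u(k)$ and of the past. So $\xi$ is an uncorrelated sequence, it is uncorrelated with $w$ and with the current state, and $\Cov\xi(k)=\beta\otimes\E\{u(k)u(k)^T\}$.

For $w=0$, the second moment of $\chi$ evolves under $\cT_0+\cT_1$, where
\[
\cT_0(X)=A_cXA_c^T,\qquad \cT_1(X)=B_c(\beta\otimes C_cXC_c^T)B_c^T .
\]
Stability means $\rho(\cT_0+\cT_1)<1$. Both maps preserve the positive semidefinite cone. For such maps, this holds if and only if $\rho(\cT_0)<1$ and $\rho((I-\cT_0)^{-1}\cT_1)<1$ \cite{Sch}; each condition says that the sum of all words in $\cT_0$ and $\cT_1$, applied to $I$, converges. The first inequality is nominal internal stability. By a cyclic permutation of factors, the second spectral radius equals that of
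\[
\Sigma\mapsto C_c\big[(I-\cT_0)^{-1}\big(B_c(\beta\otimes\Sigma)B_c^T\big)\big]C_c^T .
\]
For $\Sigma\ge0$, this is the stationary covariance of $u$ when the nominal loop is driven by a white $\xi$ of covariance $\beta\otimes\Sigma$. For such a $\xi$, the noise parts of $r_s$ and $r_t$ have cross spectrum $\Sigma_{st}S$. So $d$ has spectrum $\sum_{s,t}\Sigma_{st}R_sSR_t^*=\tr(V^*\Sigma V)$, and the map above is $\cL$.

With $w$ present, the moment recursion gains a constant term and converges under stability. The formulas for $\Sigma$ and $J$ follow by adding the contributions of the uncorrelated inputs $w$ and $\xi$.

\section{Proof of Lemma \ref{lem:par}}\label{app:par}

Under internal stability, the closed-loop maps $K_c=(I-KP_{22}F)^{-1}K$ and $G_{ud}=K_cP_{22}$ are stable. We have $aG_{ud}=\Theta K_cP_0$, and $a$ and $\Theta$ have no common zero. So $N=G_{ud}/\Theta$ is stable, and $FG_{ud}=T$. The map from $d$ to $y$ is $P_{22}(1+T)=\Theta P_0(1+T)/a$. It is stable, and $\Theta P_0$ does not vanish at the zeros of $a$. Hence $(1+T)/a$ is stable, which is \eqref{eq:interp}.

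Conversely, \eqref{eq:interp} makes $c_0=(1+T)/a$ stable. The controller \eqref{eq:KR} is causal because $T(0)=0$, and $FKP_{22}=T/(1+T)$. Inject signals at all three nodes of the loop:
\[
u_d=Fu+d_1,\qquad y=P_{22}u_d+d_2,\qquad u=Ky+d_3 .
\]
Solving gives
\begin{align*}
u_d&=a\big[c_0(d_1+Fd_3)+FNL_0d_2\big],\\
u&=\Theta N(d_1+Fd_3)+NLd_2+d_3 .
\end{align*}
Since $aP_{22}$ is stable, all maps to $u_d$, $y$ and $u$ are stable. Each of the three blocks has a stabilizable and detectable realization, so the loop is internally stable. The formula for $u$ shows that $G_{ud}=\Theta N$.

\section{Proof of Lemma \ref{lem:np}}\label{app:np}

Write $f=\sum_tf_t\zeta^t$, so that the constraint is $\sum_tZ^tXf_t=b$. If it holds, then
\[
[b\ \ Zb\ \cdots]=[X\ \ ZX\ \cdots]\,M_f ,
\]
where $M_f$ is the lower triangular Toeplitz operator of $f$, of norm $\|f\|_\infty$. Hence $0<W\le\|f\|_\infty^2\,\cS(XX^T)$, which proves necessity.

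For sufficiency, choose $0<\vartheta<1$ with $\Lambda=\vartheta^2\cS(XX^T)-W>0$. Then $Z\Lambda Z^T+\vartheta^2XX^T=\Lambda+bb^T$. So there is a real contraction $U$ with
\[
\begin{bmatrix}Z\Lambda^{1/2}&\vartheta X\end{bmatrix}
\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}
=\begin{bmatrix}\Lambda^{1/2}&b\end{bmatrix}.
\]
Iterating the first block equation gives $\Lambda^{1/2}=\vartheta\sum_tZ^tXU_{21}U_{11}^t$. Substituting this in the second shows that
\[
f=\vartheta\big(U_{22}+\zeta U_{21}(I-\zeta U_{11})^{-1}U_{12}\big)
\]
satisfies the constraint. The transfer function of a contractive system matrix is bounded by one in the open disc, so $|f|\le\vartheta$ there. Being rational, $f$ is stable and $\|f\|_\infty\le\vartheta$.

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\emph{A reference array.} The linear map $\mathcal I(h)=T_h(Z)b$ is continuous on absolutely summable arrays. The images of finitely supported arrays form a subspace of $\mathbb R^n$ that is dense in the range of $\mathcal I$, and hence equal to it. So $\mathcal I$ has a linear right inverse $\mathcal I^+$ on its range, with values in arrays of one fixed finite support. Truncate an element of $\cC$ far enough out and correct the result with $\mathcal I^+$. This gives a finitely supported $h^0\in\cC$. Put $2\alpha=1-\|\eta_{h^0}\|_\infty>0$.

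It suffices to approximate each $h\in\cC$ with $\cJ(h)\le\cJ(h^0)$. Below, the constants $C$ and the meaning of ``large $m$'' do not depend on $h$. We have $\sum_{s,t}|h_{s,t}|^2=\int\eta_h\le1$. In $\mathcal I(h)$ and in $\ell(h)$, the coefficient of $h_{s,t}$ decays exponentially in $s+t$, because $\rho(Z)<1$ and the functions in $\ell$ are rational without poles on the circle. Thus $|\ell(h)|\le C$. By \eqref{eq:J2}, the function $f_h=|1+T_h|^2/(1-\eta_h)$ satisfies $\int\Upsilon f_h\le C$.

\emph{Averaging.} Let $\cF$ be the Fej\'er mean, which multiplies the $k$th Fourier coefficient by $\sigma_k=\max(0,1-|k|/m)$. It is convolution with an even probability density. Put $h'_{s,t}=\sigma_{s+t}h_{s,t}$. The exponential decay gives
\[
|\ell(h')-\ell(h)|+|\mathcal I(h-h')|\le C/m .
\]
Since $\zeta^sh'_s=\cF(\zeta^sh_s)$, Jensen's inequality gives $\eta_{h'}\le\cF\eta_h$.

Write $\sum_s\zeta^sh_s=\sum_kX_k\zeta^k$ and $\Theta g=\sum_i\tilde g_i\zeta^i$. By the Cauchy--Schwarz inequality, $|X_k|^2\le(k+1)\sum_{s+t=k}|h_{s,t}|^2$, so $\sum_{k<m}|X_k|^2\le m$. Now
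\[
\Delta:=T_{h'}-\cF T_h=\sum_i\zeta^i\sum_{k<m}(\sigma_k-\sigma_{k+i})X_k\zeta^k\,\tilde g_i ,
\]
and $|\sigma_k-\sigma_{k+i}|\le i/m$. With $\delta=m^{-1/2}$, it follows that
\[
\|\Delta\|_2\le\delta\sum_ii\,|\tilde g_i|\le C\delta .
\]

\emph{Restoring the constraints.} Define
\[
h^1=h^0+\frac{1-\delta}{\delta}\,\mathcal I^+\big(\mathcal I(h-h')\big),\qquad h''=(1-\delta)h'+\delta h^1 .
\]
Then $\mathcal I(h'')=(1-\delta)\mathcal I(h)+\delta\,\mathcal I(h^0)=-b$. The array $h^1-h^0$ has fixed finite support and size $O(\delta)$. So for large $m$ we have $\eta_{h^1}\le1-\alpha$, and $h''$ is supported in $s+t<m$. Moreover,
\begin{align*}
1-\eta_{h''}&\ge(1-\delta)\,\cF(1-\eta_h)+\delta\alpha,\\
1+T_{h''}&=(1-\delta)\,\cF(1+T_h)+\delta\,\Xi,\qquad \Xi=1+T_{h^1}+\frac{1-\delta}{\delta}\Delta ,
\end{align*}
where $\|\Xi\|_2\le C$. In particular $h''\in\cC_m$.

Apply the joint convexity of $|x|^2/t$, first to this combination and then to the average $\cF$. This gives
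\[
f_{h''}\le(1-\delta)\,\cF f_h+\delta|\Xi|^2/\alpha .
\]
The Fourier coefficients of $\Upsilon$ decay exponentially and $\min\Upsilon>0$, so $\cF\Upsilon\le(1+C/m)\Upsilon$. Therefore
\[
\int\Upsilon f_{h''}\le\int(\cF\Upsilon)f_h+C\delta\le\int\Upsilon f_h+C\delta .
\]
Also $\ell(h'')\le\ell(h)+C\delta$. By \eqref{eq:J2}, $\cJ(h'')\le\cJ(h)+Cm^{-1/2}$. Taking the infimum over $h$ completes the proof.

\end{document}
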